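\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\OPT}{OPT}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathbf W}
\newcommand{\I}{\mathbf I}
\newcommand{\M}{\mathbf M}
\newcommand{\LL}{\mathbf L}
\newcommand{\one}{\mathbf 1}
\newcommand{\PP}{\mathbb P}
\allowdisplaybreaks

\title{\LARGE Networks without a key player: control of $\alpha$-centrality losses\\ in undirected asymmetric networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giving all nodes the same $\alpha$-centrality has been proposed as a defense against targeted attacks, yet it can leave a node whose removal destroys half of the total centrality. In this paper we control the losses themselves. We consider connected undirected networks with positive initial importance and freely adjustable non-negative asymmetric weights, self-loops included. We prescribe the centrality vector up to a common factor. We also prescribe the autonomy of the network, the sum over the nodes of the fraction of centrality that each one owes to itself. We first prove that all nodes can be made to cause the same loss if and only if the autonomy lies in an explicit interval, whose lower end is the value of a linear program over rooted spanning forests. For their autonomy, such weights are exactly optimal against single-node attacks, and within a factor $3$ of optimal against attacks of all sizes at once. Then, we show that one gain per node suffices, and that a distributed protocol fed with exact local estimates converges to these gains. Finally, for every connected network and every autonomy budget, we give a centralized polynomial-time algorithm that is within a factor $3+\varepsilon$ of optimal against single-node attacks, and within $14+\varepsilon$ against attacks of any given size.
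\end{abstract}

\section{Introduction}
A network can be badly damaged by the removal of a few well-chosen nodes~\cite{Holme}. A natural defense is to leave the attacker with no good choice, by making all targets equally valuable~\cite{Faramondi}. When links cannot be added, this has to be done through the weights that the agents give to their neighbors.

Montijano, Oliva and Gasparri~\cite{MOG} pursue this idea for the $\alpha$-centrality~\cite{BL}, in networks where communication is bidirectional and weights may be asymmetric. They show that enforcing a given centrality vector splits into one small problem per agent. They propose to make all centralities equal, and suggest as future work that the agents choose the common value. This misleads an attacker who ranks nodes by centrality. An attacker who knows the weights will instead remove the \emph{key player}~\cite{BCZ}, the node whose removal lowers the total centrality the most. Equal centralities do not imply equal losses~\cite{SZZ}, and in Section~\ref{sec:examples} we show that the losses can differ by a factor of the order of the number of nodes.

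Several works deal with one side of this problem. In~\cite{Nicosia,CDM}, weights are computed that enforce a prescribed eigenvector, Katz or PageRank centrality, and in~\cite{DMS} the centrality of a time-varying network is steered by optimal control. In all these problems the target imposes linear conditions on the weights. In~\cite{BCZ,SZZ,ABF}, the loss caused by removals is evaluated for given weights. The loss is a nonlinear function of all the weights, and we know of no earlier result that tells which networks can equalize it, or how small reweighting can make it.

Both questions need a constraint, because a network that drops all its links limits every attack to the nodes removed. We use the \emph{autonomy} $\sigma\in[1,N]$, which equals $N$ for $N$ isolated agents and is close to $q$ for $q$ separate, tightly coupled groups. Throughout, the graph is connected, the initial importance is positive, self-loops are allowed, and the weights have no bounds other than non-negativity. The centrality is prescribed up to a common factor, through a positive probability vector $\bm\pi$. We obtain three results.

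i) Weights with autonomy $s$ under which all nodes cause the same loss exist if and only if
\[
\sigma^*(\G,\bm\pi)<s\le 1/\max_j\pi_j ,
\]
where $\sigma^*$ is the value of a linear program (Theorem~\ref{thm:main}). Among all weights of autonomy at most $s$, they are optimal against one removal, and within a factor $3$ of optimal against $k$ removals for all $k$ simultaneously (Theorem~\ref{thm:limit}).

ii) Starting from any positive link weights, such a solution is determined by one gain per agent. The gains are unique, and a distributed protocol with exact local estimates approaches them, with an explicit bound on the number of updates (Theorem~\ref{thm:protocol}).

iii) For every autonomy budget, also outside the above interval, a centralized polynomial-time algorithm approximates the best defense within $3+\varepsilon$ for one removal, and within $14+\varepsilon$ for any given number of removals (Theorem~\ref{thm:approx}). In this generality the number of removals must be known: on some trees, every choice of weights is off by a factor $\Omega(N^{1/4})$ for some attack size.

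The first two results rest on an identity (Theorem~\ref{thm:identity}) that turns equality of the losses into a linear condition on a random rooted forest. The closest work in technique concerns resistance curvature~\cite{DL}. Devriendt~\cite{Dev} characterizes the graphs that admit symmetric weights of non-negative curvature, using expected degrees of log-linear random spanning trees, and Wang~\cite{Wang} relates these graphs to toughness. We follow the same passage from weights to a polytope, with directed forests in place of trees. Our protocol is a form of generalized iterative scaling~\cite{DR}. The third result builds on the crown decomposition of Casel \emph{et al.}~\cite{Casel}, who use it to approximate the best balanced connected partition within a factor $3$. Here the comparison is with all weightings, and it covers attacks on several nodes.

Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:limits} gives the limits of any defense. Sections~\ref{sec:est} and~\ref{sec:control} treat the estimation and the equalization of the losses. Section~\ref{sec:general} deals with arbitrary budgets. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:concl}.

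\section{Preliminaries}\label{sec:prelim}
Let $\G=(\V,\mathcal E)$ be a connected simple undirected graph with $N\ge2$ nodes, and let $\mathcal N_i$ be the set of neighbors of $i$. Each edge gives two \emph{arcs}, $(i,j)$ and $(j,i)$. An \emph{influence matrix} is a non-negative matrix $\W=[w_{ij}]$ with $w_{ij}=0$ whenever $i\neq j$ are not neighbors. We write $x^+=\max(x,0)$, and $v(U)=\sum_{j\in U}v_j$ for a vector $\mathbf v$ and $U\subseteq\V$.

\begin{assumption}\label{ass}
The parameter $\alpha>0$ and the initial importance $\mathbf z$ are fixed, and all entries of $\mathbf z$ are positive. The spectral radius of $\alpha\W$ is less than one. No further bounds are imposed on $\W$, and its diagonal may be positive.
\end{assumption}

The $\alpha$-centrality and its \emph{profile} are
\[
\bm\rho=(\I-\alpha\W^T)^{-1}\mathbf z,\qquad \bm\pi=\bm\rho/(\one^T\bm\rho).
\]
Let $\bm\rho^S$ be the centrality of the network that remains when the nodes in $S$ are deleted. The \emph{loss} caused by $S$, and the worst loss under $k$ removals, are
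\[
\delta(S)=1-\frac{\one^T\bm\rho^S}{\one^T\bm\rho},\qquad D_k(\W)=\max_{|S|\le k}\delta(S).
\]
The value $\delta_j=\delta(\{j\})$ is the intercentrality of~\cite{BCZ}, divided by the total centrality. We call $\W$ \emph{balanced} if all the $\delta_j$ are equal. The fraction of $\rho_i$ that originates in $z_i$, and the \emph{autonomy} of the network, are
\[
m_i=\frac{[(\I-\alpha\W^T)^{-1}]_{ii}\,z_i}{\rho_i},\qquad \sigma(\W)=\sum_{i\in\V}m_i .
\]

It is convenient to change variables. Give each arc the \emph{rate}
\begin{equation}\label{eq:rates}
a_{ij}=\alpha w_{ji}\rho_j/z_i ,
\end{equation}
and set $a_{ij}=0$ for all other pairs, including $i=j$. Let $d_i=\sum_j a_{ij}$, $\LL=\diag(d_i)-[a_{ij}]$ and $\M=(\I+\LL)^{-1}$. By \emph{the walk} we mean the continuous-time Markov chain that starts at a node drawn from $\bm\pi$, jumps from $i$ to $j$ at rate $a_{ij}$, and dies at an independent exponential time of mean one. Its law is $\PP$, or $\PP_i$ if it starts at $i$. The starting node counts as visited.

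\begin{lemma}\label{lem:walk}
Under Assumption~\ref{ass}, $m_i=M_{ii}$ and $\delta(S)=\PP(\text{the walk visits }S)$. Conversely, take any non-negative rates on the arcs, any positive probability vector $\bm\pi$, and any $c\ge\max_i z_i(1+d_i)/\pi_i$. Then
\begin{equation}\label{eq:weights}
w_{ji}=\frac{a_{ij}z_i}{\alpha c\pi_j}\ \ (j\ne i),\quad
w_{ii}=\frac1\alpha\Big(1-\frac{z_i(1+d_i)}{c\pi_i}\Big)
\end{equation}
is an influence matrix that satisfies Assumption~\ref{ass}, has centrality $c\bm\pi$, and has the given rates.
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{eq:conj}
\diag(\mathbf z)^{-1}(\I-\alpha\W^T)\diag(\bm\rho)=\I+\LL,
\end{equation}
since both sides have the same off-diagonal entries and unit row sums. Inverting gives $m_i=M_{ii}$. Restricting~\eqref{eq:conj} to $\V\setminus S$ shows that $u_i=\rho^S_i/\rho_i$ solves
\[
(1+d_i)u_i=1+\sum_{j\notin S}a_{ij}u_j,\qquad i\notin S .
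\]
The probabilities $\PP_i(\text{no visit to }S)$ solve the same system, which is strictly diagonally dominant. Hence they equal $u_i$, and $\delta(S)=1-\sum_{i\notin S}\pi_iu_i$ is the probability of visiting $S$.

The matrix~\eqref{eq:weights} is non-negative and satisfies~\eqref{eq:conj} with $c\bm\pi$ in place of $\bm\rho$. Thus $\alpha\W^T(c\bm\pi)=c\bm\pi-\mathbf z<c\bm\pi$ entrywise. This gives the bound on the spectral radius and shows that $\bm\rho=c\bm\pi$.
\end{proof}

Therefore, for a given profile, we may design the rates freely. Since $\M=\int_0^\infty e^{-t}e^{-t\LL}dt$, the entry $M_{ij}$ is the probability that the walk started at $i$ dies at $j$. By the strong Markov property,
\begin{equation}\label{eq:hit}
M_{ij}=\PP_i(\text{visit }j)\,m_j,\qquad (\bm\pi^T\M)_j=\delta_jm_j .
\end{equation}

\section{Limits of Protection}\label{sec:limits}
In this section we show that equalizing the losses is the right objective whenever it can be met.

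\begin{theorem}\label{thm:limit}
Let $\W$ satisfy Assumption~\ref{ass} and have autonomy $\sigma$. Then $D_1(\W)\ge1/\sigma$, with equality if and only if $\W$ is balanced. Moreover, for every $k\ge1$,
\begin{equation}\label{eq:lower}
D_k(\W)\ge\frac{k}{2\sigma+k}\ge\frac13\min\Big(1,\frac k\sigma\Big),
\end{equation}
whereas $D_k(\W)\le\min(1,k/\sigma)$ if $\W$ is balanced.
\end{theorem}
\begin{proof}
Summing~\eqref{eq:hit} gives $\sum_j\delta_jm_j=1$, where all $m_j$ are positive and sum to $\sigma$. This proves the first claim. The last claim follows from the union bound.

For~\eqref{eq:lower}, fix $S\neq\V$ and let $u=1-\delta(S)$. Let $\LL_S$ and $\bm\pi_S$ be the restrictions of $\LL$ and $\bm\pi$ to $\V\setminus S$, and let $\mathbf K=(\I+\LL_S)^{-1}$. Then $K_{ij}$ is the probability, starting from $i$, of dying at $j$ without visiting $S$. In particular $K_{jj}\le m_j$. For $j\notin S$, let $p_j$ be the probability of reaching $j$ with no earlier visit to $S$. Then
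\[
\gamma_j:=\delta(S\cup\{j\})-\delta(S)=p_j(\mathbf K\one)_j,\quad (\bm\pi_S^T\mathbf K)_j=p_jK_{jj}.
\]
With $\varphi(t)=e^{-t}\bm\pi_S^Te^{-t\LL_S}\one$, it follows that
\[
\sigma\max_j\gamma_j\ge\sum_{j\notin S}\gamma_jK_{jj}=\bm\pi_S^T\mathbf K^2\one=\int_0^\infty t\varphi(t)\,dt .
\]
Since $0\le\varphi\le1$ and $\int_0^\infty\varphi=u$, the last integral is at least $u^2/2$. Hence adding the best node to $S$ replaces $u$ by some $u'\le u-u^2/(2\sigma)$. Either $u'=0$, or $1/u'\ge1/u+1/(2\sigma)$. Starting from $S=\emptyset$, after at most $k$ steps we have $u\le2\sigma/(2\sigma+k)$.
\end{proof}

In particular $\sigma\ge1$, and $\W$ is balanced with autonomy $s$ if and only if $\delta_j=1/s$ for all $j$.

\section{Distributed Estimation of Node Losses}\label{sec:est}
In this section we show that the agents can certify balance by tests that involve only their neighbors. First, for each $l\in\V$ they run
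\begin{equation}\label{eq:est}
x_i^{l}(\tau+1)=\frac{\mathbb 1_{\{i=l\}}+\sum_{j\in\mathcal N_i}a_{ij}x^l_j(\tau)}{1+d_i}.
\end{equation}
This is a linear estimator of the kind studied in~\cite{MOG}. It contracts in the maximum norm with factor $\max_i d_i/(1+d_i)$, and its fixed point is column $l$ of $\M$. Thus agent $l$ obtains $m_l$. After one more exchange, each agent $j$ computes
\begin{equation}\label{eq:local}
\nu_j=1-(1+d_j)m_j+\sum_{i\in\mathcal N_j}a_{ij}m_i .
\end{equation}

These numbers have a combinatorial meaning. A \emph{forest} is a set $F$ of arcs in which at most one arc leaves each node and there is no directed cycle, not even of length two. The empty set is a forest. If $(i,j)\in F$, then $i$ is a \emph{child} of $j$, and $n_j(F)$ denotes the number of children of $j$. The matrix-forest theorem~\cite{CA} states that
\[
\det(\I+\LL)=\sum_F\prod_{(i,j)\in F}a_{ij}.
\]
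The \emph{forest law} $\mu_a$ gives each forest a probability proportional to its term in this sum.

\begin{theorem}\label{thm:identity}
For any non-negative rates and any positive profile, $\nu_j$ is the expected number of children of $j$ under $\mu_a$. Moreover, $\sigma=\sum_i(1-\nu_i)$ and
\begin{equation}\label{eq:identity}
\frac1{\delta_j}=\frac{\sum_i(1-\nu_i)M_{ij}}{\sum_i\pi_iM_{ij}} .
\end{equation}
All the losses equal $1/s$ if and only if $\bm\nu=\one-s\bm\pi$.
\end{theorem}
\begin{proof}
The derivative of $\LL$ with respect to $a_{ij}$ is $\mathbf e_i(\mathbf e_i-\mathbf e_j)^T$, where $\mathbf e_i$ is the $i$-th unit vector. Hence
\[
\mu_a\big((i,j)\in F\big)=a_{ij}\frac{\partial\log\det(\I+\LL)}{\partial a_{ij}}=a_{ij}(M_{ii}-M_{ji}).
\]
Entry $(j,j)$ of $\M(\I+\LL)=\I$ reads $\sum_iM_{ji}a_{ij}=(1+d_j)m_j-1$. So the sum of the above probabilities over $i$ is~\eqref{eq:local}.

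In vector form, \eqref{eq:local} is $(\one-\bm\nu)^T=\mathbf m^T(\I+\LL)$, that is,
\[
\mathbf m^T=(\one-\bm\nu)^T\M .
\]
Since $\M\one=\one$, this gives the formula for $\sigma$. Together with~\eqref{eq:hit} it gives~\eqref{eq:identity}. Finally, all the losses equal $1/s$ if and only if $(\one-\bm\nu)^T\M=s\bm\pi^T\M$, and $\M$ is invertible.
\end{proof}

By~\eqref{eq:identity}, each $1/\delta_j$ is a weighted average of the local quantities $(1-\nu_i)/\pi_i$, and so is $\sigma$. Consequently, if every agent passes the test
\begin{equation}\label{eq:test}
|1-\nu_i-s\pi_i|\le\varepsilon s\pi_i ,
\end{equation}
then $\sigma$ and all the $1/\delta_j$ lie in $[(1-\varepsilon)s,(1+\varepsilon)s]$.

\section{Distributed Control of Node Losses}\label{sec:control}
\subsection{Networks that can be balanced}
Let $\mathcal P\subset\mathbb R^N$ be the convex hull of the vectors $\mathbf n(F)$, and define
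\[
\sigma^*(\G,\bm\pi)=\min\{s:\ \mathbf n\ge\one-s\bm\pi\text{ for some }\mathbf n\in\mathcal P\}.
\]
By Edmonds' theorem on branchings~\cite{Edmonds}, the convex hull of the indicator vectors of forests is described by non-negativity and the last two families of constraints below. Hence $\sigma^*$ is the value of the following linear program, with one variable $x_{ij}$ per arc:
\begin{equation}\label{eq:lp}
\begin{aligned}
&\min_{s,\ \mathbf x\ge0}&&s\\
&\text{subject to}&&\textstyle\sum_i x_{ij}\ge1-s\pi_j,&&j\in\V,\\
&&&\textstyle\sum_j x_{ij}\le1,&&i\in\V,\\
&&&\textstyle\sum_{i,j\in U}x_{ij}\le|U|-1,&&\emptyset\ne U\subseteq\V.
\end{aligned}
\end{equation}
Optimal branchings can be found in polynomial time, so for rational $\bm\pi$ this program can be solved in polynomial time as well~\cite{GLS}.

To control the losses, we start from reference rates $a^0_{ij}>0$ on all arcs, for instance those of the current weights. Each agent $j$ chooses a single gain $g_j\ge0$, and the new rates are
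\begin{equation}\label{eq:gains}
a_{ij}=a^0_{ij}\,g_j .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\bm\pi$ be a positive probability vector. Under Assumption~\ref{ass}, a balanced influence matrix with profile $\bm\pi$ and autonomy $s$ exists if and only if
\begin{equation}\label{eq:interval}
\sigma^*(\G,\bm\pi)<s\le1/\max_j\pi_j .
\end{equation}
In that case, for any positive reference rates, exactly one vector of gains $\mathbf g^*\ge0$ makes the rates~\eqref{eq:gains} balanced with autonomy $s$. Among all rates that are balanced with this profile and autonomy, they are the unique minimizer of the relative entropy $\mathrm{KL}(\mu_a\,\|\,\mu_{a^0})$.
\end{theorem}
\begin{proof}
Let $\bm\theta=\one-s\bm\pi$. By Theorem~\ref{thm:identity}, we need rates with $\bm\nu=\bm\theta$.

Suppose that such rates exist. Then $\bm\theta\ge0$, which is the upper bound in~\eqref{eq:interval}. The empty forest has positive probability under $\mu_a$. Spread this probability evenly over the forests with one arc. Every node has a neighbor, so the expected number of children increases strictly at every node. Thus some point of $\mathcal P$ exceeds $\bm\theta$ in every coordinate, and $\sigma^*<s$.

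Now assume~\eqref{eq:interval}, and let $J=\{j:\theta_j>0\}$. For the rates~\eqref{eq:gains}, $\nu_j=0$ if and only if $g_j=0$. So we must take $g_j=0$ outside $J$ and $g_j=e^{y_j}$ on $J$. Let $\mathcal F_J$ be the set of forests in which only nodes of $J$ have children. Write $\omega(F)=\prod_{(i,j)\in F}a^0_{ij}$ and, for $\mathbf y\in\mathbb R^J$,
\[
f(\mathbf y)=\log\sum_{F\in\mathcal F_J}\omega(F)e^{\sum_{j\in J}y_jn_j(F)}-\sum_{j\in J}\theta_jy_j .
\]
Then $\partial f/\partial y_j=\nu_j-\theta_j$. The Hessian of $f$ is the covariance matrix of $(n_j(F))_{j\in J}$. It is positive definite, because this random vector equals zero, and equals each unit vector, with positive probability.

We claim that $f$ is coercive. As $s>\sigma^*$, some $\bar{\mathbf n}\in\mathcal P$ has $\bar n_j>\theta_j$ for all $j$. Given $\mathbf y$, there is a forest $F$ with $\sum_{j\in J}y_j^+n_j(F)\ge\sum_{j\in J}y_j^+\bar n_j$. Keep only those arcs of $F$ that enter a node $j\in J$ with $y_j>0$. The result lies in $\mathcal F_J$, and its term alone gives
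\begin{equation}\label{eq:coercive}
f(\mathbf y)\ge\log\omega_{\min}+\sum_{j\in J}\big[(\bar n_j-\theta_j)y_j^++\theta_j(-y_j)^+\big],
\end{equation}
where $\omega_{\min}=\min_F\omega(F)>0$. This proves the claim. Hence $f$ has exactly one stationary point, which gives the existence and uniqueness of $\mathbf g^*$. Lemma~\ref{lem:walk} turns the resulting rates $a^*$ into an influence matrix.

The last statement is the usual projection argument~\cite{Csiszar}. Let $a$ be any rates with $\bm\nu=\bm\theta$. Then $\mu_a$ is supported on $\mathcal F_J$, where $\log(\mu_{a^*}/\mu_{a^0})$ is an affine function of $\mathbf n(F)$. This function has the same mean under $\mu_a$ and $\mu_{a^*}$, so
\[
\mathrm{KL}(\mu_a\|\mu_{a^0})=\mathrm{KL}(\mu_a\|\mu_{a^*})+\mathrm{KL}(\mu_{a^*}\|\mu_{a^0}).
\]
The first term on the right vanishes only if $\mu_a=\mu_{a^*}$. In that case $a=a^*$, since $a_{ij}=\mu_a(\{(i,j)\})/\mu_a(\emptyset)$.
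\end{proof}

The threshold $\sigma^*$ is governed by how easily the graph falls apart. For $U\subseteq\V$, let $\kappa(U)$ be the number of components of the subgraph induced by $U$, and let $\partial U$ be the set of nodes outside $U$ with a neighbor in $U$.

\begin{proposition}\label{prop:cuts}
With both maxima taken over nonempty $U\subseteq\V$,
\[
\max_U\frac{\kappa(U)-|\partial U|}{\pi(U)}\le\sigma^*\le\max_U\frac{2\kappa(U)-1-|\partial U|}{\pi(U)} .
\]
If $\G$ is Hamiltonian, then $\sigma^*=1$ for every $\bm\pi$.
\end{proposition}
\begin{proof}
A forest has at most $|U|-\kappa(U)$ arcs inside $U$, and at most $|\partial U|$ arcs that enter $U$ from outside. Hence $|U|-\sigma^*\pi(U)\le|U|-\kappa(U)+|\partial U|$, which is the lower bound. Taking $U=\V$ gives $\sigma^*\ge1$. If $\G$ is Hamiltonian, orient a Hamiltonian cycle and delete the arc that enters a node drawn from $\bm\pi$. The expected numbers of children are $\one-\bm\pi$, so $\sigma^*=1$.

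Let $s$ be the right-hand maximum. By the separation theorem, it suffices to find, for each $\mathbf y\ge0$, a forest with $\mathbf y^T\mathbf n(F)\ge\mathbf y^T(\one-s\bm\pi)$. Give each edge $\{i,j\}$ the weight $y_i+y_j$. Take a maximum-weight spanning tree, of weight $Y$, and orient it towards a node where $\mathbf y$ attains its maximum $y_{\max}$. This is a forest $F$ with
\[
\mathbf y^T\mathbf n(F)=Y-y(\V)+y_{\max}.
\]
Let $U_t=\{j:y_j>t\}$ and $\hat y_i=\max_{j\in\mathcal N_i}y_j$. Take a spanning tree of each component of $U_t$. Then join every node $i$ with $y_i\le t<(y_i+\hat y_i)/2$ to a neighbor that attains $\hat y_i$, which lies in $U_t$. These edges contain no cycle, and each has weight above $2t$. By Kruskal's rule, the maximum-weight tree has at least as many edges of weight above $2t$. Integrating over $t$,
\[
Y\ge2y(\V)-2\int_0^{y_{\max}}\kappa(U_t)\,dt+\sum_i(\hat y_i-y_i)^+ .
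\]
The last sum equals $\int_0^{y_{\max}}|\partial U_t|\,dt$. Therefore
\begin{align*}
\mathbf y^T\mathbf n(F)&\ge y(\V)-\int_0^{y_{\max}}\big(2\kappa(U_t)-1-|\partial U_t|\big)dt\\
&\ge y(\V)-s\int_0^{y_{\max}}\pi(U_t)\,dt=\mathbf y^T(\one-s\bm\pi).\qedhere
\end{align*}
\end{proof}

\begin{remark}[Approximate balance]
Theorem~\ref{thm:main} is about exact equality. Below the threshold, the losses can still be nearly equal if the total centrality $c=\one^T\bm\rho$ is very large. For example, they all tend to one when all arcs have a common rate that tends to infinity. For bounded $c$ the threshold is stable. Suppose that $|1/\delta_j-s|\le\varepsilon s$ for all $j$, and let $\bm\beta^T=\bm\pi^T\M$. Then $|m_j-s\beta_j|\le\varepsilon s\beta_j$ and $\bm\beta^T(\I+\LL)=\bm\pi^T$, so~\eqref{eq:local} gives $1-\nu_j\le s\pi_j+2\varepsilon s(1+d_j)\beta_j$. Since $\beta_j\le1$ and $1+d_j\le c\pi_j/z_j$, we obtain $\sigma^*\le s(1+2\varepsilon c/\min_jz_j)$.
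\end{remark}

\subsection{Computation of the gains}
Suppose that agent $j$ knows $N$, $s$, $\pi_j$ and the reference rates of its arcs, and let $\theta_j=1-s\pi_j$. Agents with $\theta_j=0$ keep $g_j=0$. The others start from $g_j(0)=1$ and apply
\begin{equation}\label{eq:protocol}
g_j(t+1)=g_j(t)\left(\frac{\theta_j}{\nu_j(t)}\right)^{1/N},
\end{equation}
where $\nu_j(t)$ is the value of~\eqref{eq:local} for the rates $a^0_{ij}g_j(t)$. In words, an agent with too many children in the random forest makes its neighbors rely on it less. Define
\[
\Gamma=N\log\frac{1+\max_i\sum_ja^0_{ij}}{\min(1,a^0_{\min})},
\]
where $a^0_{\min}$ is the smallest reference rate on an arc.

\begin{theorem}\label{thm:protocol}
Assume~\eqref{eq:interval}, and let the values $\nu_j(t)$ be exact. Then $\mathbf g(t)\to\mathbf g^*$. Moreover, for $0<\varepsilon<1$, the autonomy and all the inverse losses $1/\delta_j$ lie in $[(1-\varepsilon)s,(1+\varepsilon)s]$ at all but at most
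\begin{equation}\label{eq:steps}
\frac{9N\Gamma}{(\varepsilon s\min_j\pi_j)^2}
\end{equation}
iterations.
\end{theorem}
\begin{proof}
We use the function $f$ from the proof of Theorem~\ref{thm:main}, and all sums run over $J$. One update adds $\eta_j=N^{-1}\log(\theta_j/\nu_j)$ to $y_j=\log g_j$. Since $\sum_jn_j(F)\le N$, the convexity of the exponential gives
\[
e^{\sum_j\eta_jn_j(F)}\le1+\sum_j\frac{n_j(F)}N\Big(\frac{\theta_j}{\nu_j}-1\Big).
\]
Take expectations under the current forest law and use $\log(1+x)\le x$. This yields
\begin{align}
f(\mathbf y)-f(\mathbf y+\bm\eta)&\ge\frac1N\sum_j\Big(\theta_j\log\frac{\theta_j}{\nu_j}-\theta_j+\nu_j\Big)\notag\\
&\ge\frac1N\sum_j\big(\sqrt{\theta_j}-\sqrt{\nu_j}\big)^2,\label{eq:descent}
\end{align}
where the second step uses $\log x\ge2(1-x^{-1/2})$.

Each node has at most one outgoing arc in a forest, so $f(\mathbf 0)\le N\log(1+\max_i\sum_{j\in\mathcal N_i}a^0_{ij})$. By~\eqref{eq:coercive}, $f\ge N\log\min(1,a^0_{\min})$. Hence the total decrease of $f$ is at most $\Gamma$, and $\bm\nu(t)\to\bm\theta$. The iterates stay in a compact sublevel set of $f$, and each of their limit points is stationary. Thus $\mathbf g(t)\to\mathbf g^*$.

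Agents outside $J$ always pass the test~\eqref{eq:test}. An agent $j\in J$ passes it whenever $\xi=|\sqrt{\theta_j}-\sqrt{\nu_j}|\le\varepsilon s\pi_j/3$, because then $\xi\le1$ and $|\theta_j-\nu_j|\le\xi(2+\xi)\le3\xi$. By~\eqref{eq:descent}, every iteration at which some agent fails lowers $f$ by at least $(\varepsilon s\min_j\pi_j)^2/(9N)$. This gives~\eqref{eq:steps}.
\end{proof}

The bound~\eqref{eq:steps} does not depend on how close $s$ is to the threshold. Once all agents pass~\eqref{eq:test}, they agree on $c=\max_iz_i(1+d_i)/\pi_i$ by max-consensus, and agent $i$ sets column $i$ of $\W$ by~\eqref{eq:weights}. The centrality is then exactly $c\bm\pi$. For uniform $\bm\pi$ all centralities are equal, at a level chosen by the agents.

\begin{remark}[Communication demands]
Theorem~\ref{thm:protocol} counts updates of the gains. Each update needs a run of~\eqref{eq:est}, in which an agent sends $N$ values per round, and which slows down as the rates grow. We do not claim a polynomial bound on the total number of communication rounds.
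\end{remark}

\section{Attack Protection for Arbitrary Budgets}\label{sec:general}
Outside the interval~\eqref{eq:interval} the losses cannot be equalized, but one can still try to minimize the worst of them. For a budget $b>1$, let
\[
\OPT_k=\inf\{D_k(\W):\ \W\text{ has profile }\bm\pi,\ \sigma(\W)<b\}.
\]

A simple defense is to partition $\V$ into $q<b$ connected groups, with rate $T$ on all arcs inside a group and rate zero elsewhere. We call $\pi(P)$ the \emph{mass} of a group $P$. The walk never leaves its group, so $D_k$ is at most the total mass of the $k$ heaviest groups. The matrix $\LL$ is symmetric with $q$ zero eigenvalues. Its other eigenvalues are at least $T/N^2$, by the standard bound on the algebraic connectivity of a connected graph. Hence $\sigma\le q+N^3/T$, which is less than $b$ for $T>N^3/(b-q)$. We show that a suitable partition is nearly as good as any choice of weights.

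We recall two results. The first is stated in~\cite{Casel} for integer weights, and the form below follows by scaling.

\begin{lemma}[Balanced crown decomposition~\cite{Casel}]\label{lem:crown}
Let $\G$ be connected, and let $\bm\pi>0$ and $0<\lambda\le\pi(\V)$ be rational. In polynomial time one can partition $\V$ into sets $C,H,R$ with the following properties, where $\mathcal Q$ is the set of components of the subgraph induced by $C$.
\begin{enumerate}
\item No edge joins $C$ to $R$, and $\pi(Q)<\lambda$ for all $Q\in\mathcal Q$.
\item Each $Q\in\mathcal Q$ is allotted to an adjacent node of $H$, so that every $h\in H$, together with its allotted components, has mass at least $\lambda$.
\item $R$ is partitioned into a family $\mathcal R$ of connected sets with masses in $[\lambda,3\lambda]$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Rounding of assignments~\cite{ST}]\label{lem:st}
Suppose that jobs of given sizes are assigned fractionally to machines, with a cost for each job--machine pair. In polynomial time one can find an integral assignment that uses only pairs used by the fractional one, costs no more, and increases the load of each machine by at most the largest job size.
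\end{lemma}

We say that $\W$ is \emph{$(\lambda,\Lambda)$-spread} if there is a set $X\subseteq\V$ with $\delta(X)\le\Lambda$ such that each $j\notin X$ is reached, with no earlier visit to $X$, with probability at most $\lambda$.

\begin{lemma}\label{lem:spread}
If $D_1(\W)\le D$, then $\W$ is $(D,0)$-spread. If $D_k(\W)\le D$, then $\W$ is $(2D/k,2D)$-spread.
\end{lemma}
\begin{proof}
For the first claim take $X=\emptyset$. For the second, start from $S=\emptyset$ and keep adding nodes that raise $\delta(S)$ by more than $D/k$. This stops with $|S|<k$, so $\delta(S)\le D$. Let $X=\{j:\PP_j(\text{visit }S)\ge1/2\}$, which contains $S$. By the strong Markov property, $\delta(X)/2\le\delta(S)\le D$. Suppose that $j\notin X$ is reached before $X$ with probability $p$. Then the walk visits $j$ and never visits $S$ with probability at least $p/2$. By the choice of $S$, $p/2\le D/k$.
\end{proof}

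\begin{lemma}\label{lem:partition}
There is a polynomial-time algorithm with rational input $(\G,\bm\pi,\lambda,\Lambda)$ and the following guarantee. If some $\W$ with profile $\bm\pi$ and autonomy $\sigma$ is $(\lambda,\Lambda)$-spread, it returns a partition into at most $\sigma+\Lambda/\lambda$ connected groups with
\[
\sum_P(\pi(P)-3\lambda)^+\le\Lambda .
\]
\end{lemma}
\begin{proof}
If $\lambda>1$, return the single group $\V$. Otherwise apply Lemma~\ref{lem:crown}. An \emph{assignment} is a family $x_{Qh}\ge0$, indexed by adjacent pairs $Q\in\mathcal Q$, $h\in H$, with $x_Q:=\sum_hx_{Qh}\le1$. The \emph{load} of $h$ is $\ell_h(x)=\pi_h+\sum_Q\pi(Q)x_{Qh}$. The algorithm solves the linear program
\begin{equation}\label{eq:assign}
\min_x\sum_Q(1-x_Q)\quad\text{s.t.}\quad\sum_h(\ell_h(x)-2\lambda)^+\le\Lambda .
\end{equation}
It rounds the solution by Lemma~\ref{lem:st}, with an extra machine of unit cost for the unassigned components. The groups are the sets of $\mathcal R$, each $h\in H$ with its assigned components, and the unassigned components. They are connected and satisfy the bound on the masses, since rounding adds less than $\lambda$ to each load. It remains to find a feasible point of~\eqref{eq:assign} with
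\begin{equation}\label{eq:goal}
|\mathcal R|+|H|+\sum_Q(1-x_Q)\le\sigma+\Lambda/\lambda .
\end{equation}

\emph{Step 1: an assignment from the walk.} Consider the walk of $\W$, and call it \emph{good} if it never visits $X$. For every $j$,
\begin{equation}\label{eq:good}
\PP(\text{good, visits }j)\le\lambda,\quad\PP(\text{good, dies at }j)\le\lambda m_j ,
\end{equation}
where the second bound uses the strong Markov property. Let $x^0_{Qh}$ be the probability that the walk, conditioned to start in $Q$, leaves $Q$ and first does so at $h$. It can leave $Q$ only through $H$, and $M_{ij}\le m_j$ by~\eqref{eq:hit}. Hence
\begin{equation}\label{eq:stay}
1-x^0_Q\le\PP(\text{dies in }Q\mid\text{starts in }Q)\le m(Q).
\end{equation}
Let $E_h$ be the event that the walk starts in $C\cup H$ and that the first node of $H$ it visits is $h$. Let $e_h=\PP(E_h,\text{ not good})$. These events are disjoint, so $\sum_he_h\le\Lambda$. Also, $\ell_h(x^0)=\PP(E_h)\le\lambda+e_h$.

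\emph{Step 2: augmentation.} Among the assignments with $x_Q\ge x^0_Q$ for all $Q$ and $\ell_h(x)\le2\lambda+e_h$ for all $h$, choose $x$ to maximize $\sum_Q\pi(Q)x_Q$. It is feasible for~\eqref{eq:assign}. Draw an arrow $Q\to h$ whenever $Q$ and $h$ are adjacent, and an arrow $h\to Q$ whenever $x_{Qh}>0$. Let $\mathcal Q'$ and $H'$ consist of everything reachable from the components with $x_Q<1$, these components included.

Every $h\in H'$ has load exactly $2\lambda+e_h$, since otherwise shifting mass along a path of arrows would improve $x$. All neighbors of the components in $\mathcal Q'$ lie in $H'$, and only components in $\mathcal Q'$ contribute to the loads of $H'$. Therefore
\begin{equation}\label{eq:full}
\pi(H')+\sum_{Q\in\mathcal Q'}\pi(Q)x_Q=2\lambda|H'|+e(H').
\end{equation}

\emph{Step 3: counting.} Let $B$ be the set of nodes that lie neither in $H'$ nor in a component of $\mathcal Q'$, and let
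\[
p=\PP(\text{starts in }B,\text{ good, visits }H').
\]
A walk that starts outside $B$ and visits $H'$ belongs to $E_h$ for some $h\in H'$. By~\eqref{eq:good}, good walks that visit $H'$ have total probability at most $\lambda|H'|$. So
\[
\pi(H')+\sum_{Q\in\mathcal Q'}\pi(Q)x^0_Q\le e(H')+\lambda|H'|-p .
\]
Subtract this from~\eqref{eq:full}, and use $\pi(Q)<\lambda$ and $x_Q\ge x_Q^0$:
\begin{equation}\label{eq:gain}
\sum_{Q\in\mathcal Q'}(x_Q-x^0_Q)\ge|H'|+p/\lambda .
\end{equation}
A walk that starts in $B$ and avoids $H'$ dies in $B$. By~\eqref{eq:good}, $p\ge\pi(B)-\Lambda-\lambda m(B)$. Components outside $\mathcal Q'$ have $x_Q=1$, so~\eqref{eq:stay} and~\eqref{eq:gain} give
\begin{align*}
\sum_Q(1-x_Q)&\le\sum_{Q\in\mathcal Q'}m(Q)+m(B)-|H'|-\frac{\pi(B)-\Lambda}{\lambda}\\
&\le\sigma+\frac\Lambda\lambda-|H'|-\frac{\pi(B)}\lambda .
\end{align*}
Finally, $B$ contains $R$ and $H\setminus H'$. It also contains the components that Lemma~\ref{lem:crown} allots to $H\setminus H'$, because they have a neighbor outside $H'$. Hence $\pi(B)\ge\lambda(|\mathcal R|+|H\setminus H'|)$, and~\eqref{eq:goal} follows.
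\end{proof}

\begin{theorem}\label{thm:approx}
Let $\G$ be connected and $k\ge1$. Let $\alpha$, $\mathbf z$, the positive profile $\bm\pi$, the budget $b>1$ and $\varepsilon>0$ be rational. In time polynomial in the input size and $1/\varepsilon$, one can compute $\W$ that satisfies Assumption~\ref{ass}, has profile $\bm\pi$ and autonomy less than $b$, and obeys
\[
D_k(\W)\le\begin{cases}(3+\varepsilon)\OPT_1&\text{if }k=1,\\(14+\varepsilon)\OPT_k&\text{if }k\ge2.\end{cases}
\]
\end{theorem}
\begin{proof}
We have $1/N\le\OPT_k\le1$. Let $D$ run through the geometric sequence of ratio $1+\varepsilon/14$ from $1/N$ to its first term above one. For each $D$, run Lemma~\ref{lem:partition} with $(\lambda,\Lambda)=(D,0)$ if $k=1$, and with $(2D/k,2D)$ otherwise. Skip $D$ if~\eqref{eq:assign} is infeasible. Merge adjacent groups, one pair at a time, until fewer than $b$ remain. Keep the partition whose $k$ heaviest groups have the least total mass, and turn it into weights as at the start of this section.

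Some $D$ in the sequence satisfies $\OPT_k<D\le(1+\varepsilon/14)\OPT_k$. For this $D$, Lemma~\ref{lem:spread} provides a $(\lambda,\Lambda)$-spread matrix with autonomy less than $b$. If $k=1$, no merging is needed, and every group has mass at most $3D$. If $k\ge2$, then $\Lambda/\lambda=k$, so at most $k$ merges are needed. Any $k$ final groups then consist of at most $2k$ original groups, whose total mass is at most $2k\cdot3\lambda+\Lambda=14D$.
\end{proof}

By continuity, the arcs between groups can be given small positive rates, at an arbitrarily small cost in $D_k$.

\section{Examples}\label{sec:examples}
The following examples are computed in closed form. In all of them $\bm\pi$ is uniform, so all nodes have the same centrality.

\subsection{Equal centralities with a key player}
Consider a wheel with $N\ge4$ nodes. Give rate one to the arcs from the rim to the hub, and rate zero to the others. Then $\sigma=(N+1)/2$. A rim node causes the loss $1/N$, while the hub causes the loss $(N+1)/(2N)>1/2$. A controller that only equalizes centralities has nothing to correct here. The wheel is Hamiltonian, so Theorem~\ref{thm:main} gives weights with the same autonomy under which every loss is $2/(N+1)$. For large $c$ in~\eqref{eq:weights}, the two networks can be given the same centrality vector.

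\subsection{Balancing a star}
Consider a star with $N\ge3$ nodes, with rate $a$ towards the center and rate $a'$ towards each leaf. Let $\theta=1-s/N$. Counting forests, the equations $\nu_j=\theta$ become
\[
\frac{a'}{1+a+(N-1)a'}=\theta,\qquad(N-1)(1-\theta)\frac a{1+a}=\theta .
\]
Their solution is
\[
a=\frac\theta{s-1},\qquad a'=\frac{\theta(1+a)}{1-(N-1)\theta},
\]
which is admissible for $N(N-2)/(N-1)<s\le N$. The left endpoint is the lower bound of Proposition~\ref{prop:cuts} with $U$ the set of leaves, so it equals $\sigma^*$.

For instance, let $N=4$, $s=3$, $\alpha=1$ and $\mathbf z=\one$, and label the center $0$. For each leaf $l$, Eq.~\eqref{eq:weights} gives
\[
w_{0l}=\tfrac1{35},\quad w_{l0}=\tfrac9{35},\quad w_{ll}=\tfrac{26}{35},\quad w_{00}=0 .
\]
Every node has centrality $35/8$. Removing any node, whether the center or a leaf, lowers the total from $35/2$ to $35/3$.

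\subsection{No defense suits all attack sizes}
Let $r\ge4$ be an integer and $k=r^2$. Take a path of hubs $u_0,\dots,u_k$. Attach $r^3$ leaves to $u_0$, and attach $r$ paths of $r$ nodes to each of the other hubs. This tree has $N=r^4+r^3+r^2+1$ nodes. Let $b=r^3+k+2$.

There are two natural partitions into $b-1$ groups, both of which separate the hubs from one another. Detaching the leaves of $u_0$ gives $\OPT_1\le(r^2+1)/N\le2r^2/N$. Detaching the $r^3$ paths gives $\OPT_k\le2r^3/N$.

Now take any weights with $\sigma<b$. For each of the $2r^3$ attached leaves and paths $Q$, let $p_Q$ be the probability that a walk starting in $Q$ reaches the adjacent hub. As in~\eqref{eq:stay}, $1-p_Q\le m(Q)$, so $\sum_Qp_Q>2r^3-b\ge r^3/2$. If the leaves of $u_0$ contribute at least $r^3/4$ to this sum, then $D_1\ge r^3/(4N)$. Otherwise the paths do, and $D_k\ge r^4/(4N)$. Either way the weights miss one of the two optima by a factor of at least $r/8=\Omega(N^{1/4})$. The simultaneous factor $3$ enjoyed by balanced weights therefore has no counterpart for arbitrary budgets.

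\section{Conclusions}\label{sec:concl}
We have determined when free asymmetric weights with self-loops can make all nodes equally valuable to an attacker who seeks to reduce the total $\alpha$-centrality. The answer is given by a linear program over rooted forests. When balanced weights exist, they are optimal against single removals for their autonomy, and the agents can find them by tuning one gain each. For arbitrary budgets and a known attack size, a partition into connected groups is within a constant factor of the best defense. Three questions remain open: whether the constants $3$ and $14$ can be reduced, whether the partition can be computed by a fast distributed algorithm, and how the characterization changes under the upper and lower bounds on individual weights considered in~\cite{MOG}.

\end{document}
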